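# A multivariate partially linear model with stationary ergodic errors: a nonlinear difference approach

Claude

*Autonomous unpublished manuscript*

**Abstract:** A partially linear model on a regular grid in $[0,1]^q$ is considered. Up to a continuous scale function, the errors form a stationary ergodic random field of unknown law, with no mixing or moment condition. The functional component need only be continuous almost everywhere. The covariates are independent of the errors and have two moments; they are either i.i.d. or a weakly dependent stationary field with nonsingular spectrum. When the Fisher information of one error given all the others is finite, the model is shown to be locally asymptotically normal. A single estimator, built from sines and cosines of differences, then attains the bound that applies when the functional component and the error law are known. When the information is infinite and the covariates are i.i.d., the same estimator converges faster than $n^{-1/2}$. Covariates with a smooth trend are treated under a fourth moment condition, and a test of linear hypotheses is given.

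**Key words and phrases:** Adaptive estimation, difference-based method, Fisher information, local asymptotic normality, partial linear model, random field.

## 1. Introduction

Partially linear models let the effects of interest enter linearly while a trend of unknown shape is treated as a nuisance. They have served this purpose at least since Engle, Granger, Rice and Weiss (1986). When data are recorded on a grid, as in field trials or images, the trend can be removed by differencing nearby responses. Errors on a grid, however, are seldom independent or Gaussian. Both departures carry information about the linear coefficients that least squares on differences leaves unused.

We study the model

$$Y_i=a+X_i'\beta+f(U_i)+s(U_i)\varepsilon_i, \tag{1.1}$$

where $U_i$ runs through an equispaced grid of $n$ points in $[0,1]^q$ and $\beta\in\mathbb R^p$ is the parameter of interest. The intercept $a$, the functions $f$ and $s$, and the joint law of the errors are unknown.

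The difference method of Yatchew (1997) and Wang, Brown and Cai (2011) was extended to $q>1$ by Brown, Levine and Wang (2016). Their Theorem 2.1 takes $s\equiv1$, i.i.d. covariates with covariance $\Sigma_X$, and $f$ in a Lipschitz ball of index $\alpha>q/2$. The errors are i.i.d. with variance $\sigma^2$, a moment of order $2+\delta$, and a density of bounded variation. The theorem gives the limiting covariance $\sigma^2\Sigma_X^{-1}(1+O(1/\gamma))$ for differences of order $\gamma$, and $\sigma^2\Sigma_X^{-1}$ as $\gamma\to\infty$.

Several of these restrictions have been relaxed elsewhere. For independent observations, weaker smoothness conditions were given by Donald and Newey (1994), and Hu and Simchi-Levi (2026) obtain minimax rates for general nuisance classes. Adaptation to the density of i.i.d. errors goes back to Stone (1975) and Bickel (1982). It was carried over to partially linear models by Cuzick (1992), Schick (1993) and Bhattacharya and Zhao (1997).

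For dependent errors there are two main lines of work. Hannan (1963) and Hidalgo and Robinson (2002) adapt to an unknown spectrum and reach the generalized least squares variance, which is the efficiency bound for Gaussian errors. Steigerwald (1992), Schick (1996) and Robinson (2010) adapt to a non-Gaussian density, but assume that a parametric filter reduces the errors to independent innovations. We know of no efficiency result that leaves the whole law of the error field unspecified.

This paper gives such a result, for covariates that are independent of the errors and weakly dependent. The bound is governed by the Fisher information $\mathcal I$ of one error given all the others. For every stationary ergodic error field with $\mathcal I<\infty$, we prove local asymptotic normality and show that one fixed estimator is efficient. In the setting of Brown, Levine and Wang, the limiting covariance becomes $\mathcal I^{-1}\Sigma_X^{-1}$, read as zero if $\mathcal I=\infty$. This is strictly smaller than $\sigma^2\Sigma_X^{-1}$ unless the errors are normal. The conditions on $\alpha$, on the moments and on the density are not needed.

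The estimator uses a growing set of moment conditions, as Newey (1988) did for i.i.d. errors. Their weights come from the score matching criterion of Cox (1985) and Hyvärinen (2005), and $\mathcal I$ is defined by the variational formula of Huber (1964). The new difficulty is that ergodic averages converge at no particular rate. We therefore draw all rates from the randomness of the covariates, and control the fitted score by an integration by parts. The results are pointwise in the error law and do not cover random designs.

Section 2 contains the estimator and the two main theorems. Section 3 allows a trend in the covariates, Section 4 treats testing, and Section 5 evaluates the bound in examples. The proofs are in the Appendix.

## 2. Deterministic design

Let $N=\{0,\dots,m\}^q$, $n=(m+1)^q$ and $U_i=i/m$ for $i\in N$, with $p,q\ge1$ fixed. Write $s_i=s(U_i)$ and $W_i=Y_i-X_i'\beta$. We make three assumptions.

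**(A1)** The field $\varepsilon=(\varepsilon_i)_{i\in\mathbb Z^q}$ is strictly stationary, ergodic and independent of the covariates. The function $s$ is continuous and positive.

**(A2)** The function $f$ may depend on $n$. For each $c>0$, the proportion of pairs of adjacent sites $i,i'$ with $|f(U_i)-f(U_{i'})|>c$ tends to zero.

**(A3)** $X_i$ is a fixed measurable function of $(\eta_{i+l})_{l\in\mathbb Z^q}$, where the $\eta_l$ are i.i.d., and $E|X_0|^2<\infty$. Let $X_0^{(l)}$ be $X_0$ with $\eta_l$ replaced by an independent copy, and put $\delta_l(X)=\|X_0-X_0^{(l)}\|_{L^2}$. Then $\Delta(X)=\sum_l\delta_l(X)<\infty$. With $\Gamma(j)=\operatorname{Cov}(X_0,X_j)$, the matrix $\sum_j\Gamma(j)e^{\sqrt{-1}\,j'\omega}$ is nonsingular for every $\omega$.

Condition (A2) holds for any fixed function that is continuous almost everywhere. It also holds for any sequence in a Lipschitz ball of positive index. Condition (A3) uses the dependence measure of Wu (2005), and it holds for i.i.d. covariates with nonsingular covariance $\Sigma_X$. We write $\mu=EX_0$.

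Let $\mathcal C$ be the class of bounded $C^1$ functions of finitely many coordinates of $w\in\mathbb R^{\mathbb Z^q}$ that have bounded derivatives. With $\partial_j=\partial/\partial w_j$, define

$$\mathcal I=\sup_{\varphi\in\mathcal C}E\{2\partial_0\varphi(\varepsilon)-\varphi(\varepsilon)^2\}. \tag{2.1}$$

A small multiple of $\tanh w_0$ shows that $\mathcal I>0$. If $\mathcal I<\infty$, then $(E\partial_0\varphi)^2\le\mathcal I\,E\varphi^2$. By the Riesz theorem there is then a unique square integrable function $\psi(\varepsilon)$ whose shifts $\psi_i=\psi(\varepsilon_{i+\cdot})$ satisfy

$$E\,\partial_i\varphi(\varepsilon)=E\,\varphi(\varepsilon)\psi_i\quad(\varphi\in\mathcal C),\qquad E\psi_i=0,\quad E\psi_i^2=\mathcal I. \tag{2.2}$$

In this case we put $\kappa=\int_{[0,1]^q}s^{-2}$ and

$$\mathcal J=\kappa\sum_j\Gamma(j)\,E\psi_0\psi_j,\qquad S_n=n^{-1/2}\sum_{i\in N}(X_i-\mu)\psi_i/s_i .$$

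Up to the factor $\kappa$, the matrix $\mathcal J$ is the integral of the spectral matrix in (A3) against the spectral measure of $(\psi_i)$. It is therefore positive definite. For i.i.d. covariates, $\mathcal J=\kappa\mathcal I\,\Sigma_X$.

We now construct the estimator. Call a finitely supported family of rationals $(d_j)_{j\in\mathbb Z^q}$ with $\sum d_j=0$ a *difference sequence*. Enumerate, once and for all, the functions

$$1_Q(u)\cos\Big(\sum_jd_jw_j\Big),\qquad 1_Q(u)\sin\Big(\sum_jd_jw_j\Big), \tag{2.3}$$

where $d$ is a difference sequence and $Q$ is a dyadic subcube of $[0,1]^q$. Take integers $k\to\infty$ with $k=n^{o(1)}$, for instance $k=\lceil\log n\rceil$, and let $B=\{-k,\dots,k\}^q$. Among the first $k$ functions, retain those for which $d$ is supported in $B$ and $\sum|d_j|\le k$. Each function is retained for all large $n$.

Let $R=\{i:i+B\subset N\}$, and write $\operatorname{av}$ for the average over $i\in R$. For an array $w\in\mathbb R^N$, let $\Phi_i(w)$ be the vector of retained functions evaluated at $(U_i,w_{i+\cdot})$, and let $\Phi_i^c=\Phi_i-\operatorname{av}\Phi_i$. Define

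$$A(w)=\operatorname{av}\Phi_i^c\Phi_i^{c\,\prime},\qquad b_j(w)=\operatorname{av}\partial_{i+j}\Phi_i,\qquad \theta(w)=\{A(w)+k^{-1}I\}^{-1}b_0(w).$$

With $e=(1,0,\dots,0)$, the preliminary estimator is

$$\tilde\beta=\arg\min_b\ \operatorname{av}\log\cosh\{Y_{i+e}-Y_i-(X_{i+e}-X_i)'b\}. \tag{2.4}$$

Put $\hat w_i=Y_i-X_i'\tilde\beta$ and $\hat\theta=\theta(\hat w)$. Let $\tilde X_i$ be the projection of $X_i$ onto the ball of radius $k$ about the origin, and let $Z_i=\tilde X_i-\operatorname{av}\tilde X_i$. The final estimator is one Newton step:

$$\hat\beta=\tilde\beta+\hat G^{-1}\operatorname{av}Z_i\,\hat\theta'\Phi_i(\hat w),\qquad \hat G=\operatorname{av}Z_i\sum_{j\in B}\{\hat\theta'\partial_{i+j}\Phi_i(\hat w)\}X_{i+j}'. \tag{2.5}$$

If (2.4) has no unique solution or $\hat G$ is singular, set $\hat\beta=0$. Outside this event, $\hat\beta-\beta$ and $\hat G$ do not depend on $(a,\beta)$.

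**Theorem 2.1.** *Assume (A1)–(A3).*

1. *If $\mathcal I<\infty$, then $\hat G\to\mathcal J$ in probability and*
$$\sqrt n(\hat\beta-\beta)=\mathcal J^{-1}S_n+o_P(1)\xrightarrow{L}N(0,\mathcal J^{-1}).$$
2. *If $\mathcal I=\infty$ and the $X_i$ are i.i.d., then $\sqrt n(\hat\beta-\beta)\to0$ in probability.*

The next result shows that knowing $f$, $s$ and the laws of both fields would not help. Let $P_{n,t}$ be the law of the data when $(a,\beta)$ is replaced by $(a-\mu't/\sqrt n,\ \beta+t/\sqrt n)$.

**Theorem 2.2.** *Assume (A1), (A3) and $\mathcal I<\infty$. For every $t\in\mathbb R^p$, under $P_{n,0}$,*

$$\log\frac{dP_{n,t}}{dP_{n,0}}=t'S_n-\tfrac12t'\mathcal Jt+o_P(1).$$

*Consequently, for every sequence of estimators $\check\beta$ and every bowl-shaped loss $\ell$,*

$$\sup_{T\text{ finite}}\ \liminf_{n}\ \max_{t\in T}E_{n,t}\,\ell\{\sqrt n(\check\beta-\beta)-t\}\ \ge\ E\,\ell\{N(0,\mathcal J^{-1})\}.$$

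*Under (A2), $\hat\beta$ attains this bound for bounded continuous $\ell$.*

The reason that $f$ costs nothing is that differences retain all of the information.

**Lemma 2.3.** *For a stationary ergodic field, the supremum in (2.1) is unchanged if $\varphi$ is restricted to the linear span $\mathcal D$ of the functions $\cos(\sum d_jw_j)$ and $\sin(\sum d_jw_j)$, where $d$ runs through the difference sequences.*

**Remark 2.4.** For a stationary field that is not ergodic, Theorem 2.1 applies conditionally to each ergodic component. The case of $\mathcal I=\infty$ with dependent covariates is not covered.

## 3. Covariates with a trend

Suppose now that $X_i=h(U_i)+X_i^\circ$, where $h$ is unknown and $X^\circ$ is a centered stationary field. Let $\rho>q/2$ be known and put $\gamma=\lceil\rho\rceil$. We assume that the partial derivatives of $h$ of order less than $\gamma$ are bounded, and that those of order $\gamma-1$ are Hölder continuous with exponent $\rho-\gamma+1$.

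The estimator is changed in two places. First, in (2.4) we use differences of order $\gamma$ in the direction $e$. Second, we fix $0<\nu<1-q/(2\rho)$ and divide $R$ into boxes with sides between $\lceil m^\nu\rceil$ and $2\lceil m^\nu\rceil$. Let $\Pi$ be the orthogonal projection of $\mathbb R^R$ onto the arrays that are polynomials of degree less than $\gamma$ on each box. In (2.5) we take $Z=(I-\Pi)X$.

**Theorem 3.5.** *Let $h$ be as above. Assume (A1), (A2) and $\mathcal I<\infty$. Suppose that $X^\circ$ satisfies (A3), that $E|X_0^\circ|^4<\infty$, and that $\sum_l\|X_0^\circ-X_0^{\circ(l)}\|_{L^4}<\infty$. Then part 1 of Theorem 2.1 holds for the modified estimator, with $X_i^\circ$ in place of $X_i-\mu$. Theorem 2.2 holds for the submodel $(f-h't/\sqrt n,\ \beta+t/\sqrt n)$.*

**Remark 3.6.** All of the smoothness is placed on $h$, and $f$ need only satisfy (A2). We do not claim that $\rho>q/2$ is necessary when $f$ is smooth.

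## 4. Tests for the linear component

Let $C$ be an $r\times p$ matrix of rank $r$. We test $H_0:C\beta=0$ by comparing

$$F=n\,(C\hat\beta)'(C\hat G^{-1}C')^{-1}C\hat\beta$$

with a $\chi^2_r$ quantile. No long-run variance has to be estimated. For i.i.d. covariates, the level is protected under the much weaker condition

$$\lim_{L\to\infty}\limsup_n\ \operatorname{av}P(|W_{i+e}-W_i|>L)=0. \tag{4.1}$$

**Theorem 4.7.**

1. *Under the conditions of Theorem 2.1(1) or Theorem 3.5, let $\beta=\beta_0+t/\sqrt n$ with $C\beta_0=0$. Then $F$ is asymptotically $\chi^2_r$ with noncentrality $(Ct)'(C\mathcal J^{-1}C')^{-1}Ct$.*
2. *Let the $X_i$ be i.i.d. with finite nonsingular covariance, and use the estimator of Section 2. Suppose that $Y_i=X_i'\beta+W_i$, where $W$ is any fixed or random array that is independent of $X$ and satisfies (4.1). Then the asymptotic level of the test is at most the nominal level.*

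## 5. Examples

Take $s\equiv1$ and i.i.d. covariates, so that the bound is $\mathcal I^{-1}\Sigma_X^{-1}$.

*Conditional densities.* Suppose that $\varepsilon_0$, given the other errors, has an absolutely continuous density $g$, and that $E\{(g'/g)(\varepsilon_0)\}^2<\infty$. Conditional integration by parts gives $\psi=-(g'/g)(\varepsilon_0)$. For i.i.d. errors, $\mathcal I$ is the usual Fisher information for location, so $\mathcal I\ge\sigma^{-2}$ with equality only for the normal law.

*Long range dependence.* Add independent i.i.d. $N(0,\tau^2)$ noise to any stationary ergodic field. Integrating by parts in the noise gives $\mathcal I\le\tau^{-2}$. Thus fields with $\mathcal I<\infty$ may have no moments and need not be mixing.

*Linear differences.* Let the errors have finite variance, and let $v$ be the error variance of the best linear interpolation of $\varepsilon_0$ from the other errors. Truncated affine test functions in (2.1) give $\mathcal I\ge1/v$, with equality for Gaussian fields.

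When $f=0$, least squares on a fixed difference sequence has limiting covariance $\operatorname{Var}(\sum_jc_j\varepsilon_j)\,\Sigma_X^{-1}$. Here the $c_j$ are the autocorrelations of the sequence, and $c_0=1$. This covariance is at least $v\Sigma_X^{-1}$, so no such estimator improves on $\hat\beta$.

*Uncorrelated errors with normal marginals.* Let $\xi$ be an ergodic standard Gaussian field with $E\xi_0\xi_e=\varrho$, and obtain $\varepsilon$ by attaching independent random signs. The errors are uncorrelated and marginally $N(0,1)$, so neither their spectrum nor their marginal density offers any gain over $\Sigma_X^{-1}$.

However, $\varphi=\varepsilon_0(\varepsilon_0^2-\varepsilon_e^2)$ has $E\partial_0\varphi=2$ and $E\varphi^2=12(1-\varrho^2)$. After a cutoff, this gives $\mathcal I^{-1}\le3(1-\varrho^2)$. The gain from $\hat\beta$ is therefore unbounded as $\varrho\to1$.

## 6. Appendix

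The letter $K$ denotes constants. We write $\tilde O(x)$ for $O(k^Kx)$, and $\tilde O_P$ for its analogue in probability. Thus $\tilde O(n^{-c})=o(1)$ for every $c>0$. Note also that $|R|/n\to1$. Two standard facts are used throughout.

First, $X$ is mixing and independent of $\varepsilon$, so the pair $(X,\varepsilon)$ is ergodic. Let $H_i$ be the shifts of an integrable function of this pair, and let $\varsigma$ be Riemann integrable. The mean ergodic theorem, applied on subcubes, gives

$$\operatorname{av}\varsigma(U_i)H_i\to EH_0\int\varsigma\quad\text{in }L^1. \tag{6.1}$$

Second, let $V$ and $V^*$ be scalar fields built from $\eta$ as in (A3). Reveal the $\eta_l$ one at a time. The martingale difference of $V_j$ at $\eta_l$ has $L^2$ norm at most $\delta_{l-j}(V)$. Hence, as in El Machkouri, Volný and Wu (2013),

$$|\operatorname{Cov}(V_0,V_j^*)|\le\sum_l\delta_l(V)\delta_{l-j}(V^*),\qquad \operatorname{Var}\Big(\sum_iv_iV_i\Big)\le\Delta(V)^2\sum_iv_i^2. \tag{6.2}$$

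We apply (6.2) entrywise and conditionally on $W$.

Projection onto a ball does not increase $\delta_l$, and neither does conditioning on some of the $\eta$'s. If an approximation $X^*$ of this kind tends to $X$ in $L^2$, then $\Delta(X-X^*)\to0$ by dominated convergence. In particular, $\Delta(X-\tilde X)\to0$, and $\tilde\Gamma(j)=\operatorname{Cov}(\tilde X_0,X_j)$ satisfies $\sum_j|\tilde\Gamma(j)-\Gamma(j)|\to0$.

### Proof of Theorem 2.1

Unless an argument is shown, $\Phi_i$, $A$, $b_j$ and $\theta$ are evaluated at $W$. Put

$$\phi_i=\theta'\Phi_i^c,\qquad \mathcal I_n=\theta'b_0=\max_t\{2t'b_0-t'At-|t|^2/k\}.$$

Then $\operatorname{av}\phi_i^2=\theta'A\theta\le\mathcal I_n$. Steps 1 and 2 use only (A3), the independence of $W$ and $X$, and (4.1). The last of these follows from (A1) and (A2).

*Step 1: the preliminary estimator.* Let $V_i=X_{i+e}-X_i$ and $z_i=W_{i+e}-W_i$. By (A3), $V_i$ is centered and has nonsingular covariance. The criterion in (2.4) is convex. Its gradient at $\beta$ is $-\operatorname{av}V_i\tanh z_i$, which is $O_P(n^{-1/2})$ by (6.2). On $|b-\beta|\le1$, its Hessian is at least

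$$\operatorname{sech}^2(2L)\ \operatorname{av}V_iV_i'\,1\{|z_i|\le L,\ |V_i|\le L\}.$$

We have $\operatorname{av}V_iV_i'\to\operatorname{Cov}(V_0)$ in probability. The part removed by the indicator has expected trace at most

$$E|V_0|^2\operatorname{av}P(|z_i|>L)+E|V_0|^21\{|V_0|>L\},$$

which is small for large $L$ and $n$. So, with probability as close to one as desired, the Hessian is bounded below by a positive multiple of $I$ on this ball. It follows that $D=\beta-\tilde\beta=O_P(n^{-1/2})$.

*Step 2: an expansion.* We claim that

$$\hat G=G_n+o_P(1),\qquad G_n=\sum_{j\in B}\tilde\Gamma(j)\,\theta'b_j, \tag{6.3}$$

and that, when $\hat G$ is invertible,

$$\hat G\sqrt n(\hat\beta-\beta)=\sqrt n\operatorname{av}(\tilde X_i-E\tilde X_0)\phi_i+o_P(1). \tag{6.4}$$

Uniformly in $w$, the vector $\Phi_i$ and its first two derivatives are $\tilde O(1)$. Also $\|(A+I/k)^{-1}\|\le k$, so $\theta=\tilde O(1)$. Since $\hat w_i=W_i+X_i'D$, the changes in $A$ and $b_0$ from $W$ to $\hat w$ are $\tilde O_P(n^{-1/2})$. Hence $\hat\theta-\theta=\tilde O_P(n^{-1/2})$.

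Expand $\Phi_i(W)$ about $\hat w$. The remainder is $\tilde O(|D|^2\sum_{j\in B}|X_{i+j}|^2)$, and $|Z_i|\le2k$. Therefore

$$\hat G(\hat\beta-\beta)=\operatorname{av}Z_i\hat\theta'\Phi_i(\hat w)-\hat GD=\operatorname{av}Z_i\hat\theta'\Phi_i+\tilde O_P(1/n).$$

By (6.2), $\operatorname{av}Z_i\Phi_i'=\operatorname{av}(\tilde X_i-E\tilde X_0)\Phi_i^{c\,\prime}=\tilde O_P(n^{-1/2})$. Replacing $\hat\theta$ by $\theta$ thus costs $\tilde O_P(1/n)$, which proves (6.4).

In $\hat G$, replacing $(\hat w,\hat\theta,Z_i)$ by $(W,\theta,\tilde X_i-E\tilde X_0)$ costs $\tilde O_P(n^{-1/2})$. Next replace $X_{i+j}$ by its projection $\check X_{i+j}$ onto the ball of radius $n^{1/4}$. This costs $\tilde O_P(n^{-1/4})$, because $E|X_0-\check X_0|\le n^{-1/4}E|X_0|^2$.

For each $j\in B$, the field $(\tilde X_i-E\tilde X_0)\check X_{i+j}'$ has mean $\tilde\Gamma(j)+\tilde O(n^{-1/4})$ and $\Delta=\tilde O(n^{1/4})$. Applying (6.2) with the weights $\theta'\partial_{i+j}\Phi_i$ proves (6.3).

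*Step 3: $P(\mathcal I_n>c)\to1$ for every $c<\kappa\mathcal I$.* Here $\mathcal I$ may be infinite. By Lemma 2.3, choose $\varphi\in\mathcal D$ such that $H=2\partial_0\varphi-\varphi^2$ satisfies $\kappa EH(\varepsilon)>c$.

Partition $[0,1]^q$ into dyadic cubes $Q$ of a common side. Choose positive rationals $s_Q$ so that $\max_Q\sup_Q|s-s_Q|$ tends to zero with the side. The function $\sum_Q1_Q(u)s_Q^{-1}\varphi(w/s_Q)$ is a fixed linear combination of the functions (2.3). For large $n$ it equals $t'\Phi$, with $|t|$ not depending on $n$. If $Q(i)$ denotes the cube containing $U_i$, then

$$\mathcal I_n\ge\operatorname{av}s_{Q(i)}^{-2}H(W_{i+\cdot}/s_{Q(i)})-|t|^2/k.$$

The function $H$ is a bounded Lipschitz function of finitely many differences. The differences of $W/s_{Q(i)}$ and of $\varepsilon$ disagree by increments of $f/s_{Q(i)}$ and by terms of the form $(s_{i+j}/s_{Q(i)}-1)\varepsilon_{i+j}$.

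By (A2), the continuity of $s$ and (6.1), the $L^1$ distance between the last average and $\kappa EH(\varepsilon)$ tends to zero when first $n\to\infty$ and then the side tends to zero. Since $\mathcal I_n$ does not depend on the partition, the claim follows.

*Step 4: the fitted score.* Assume $\mathcal I<\infty$ and put $\psi_i^*=\psi_i/s_i$. Each coordinate of $w$ enters only $\tilde O(1)$ terms of the averages $\operatorname{av}\Phi_i$, $A$ and $b_j$. The partial derivatives of these averages, and of $\theta$, are therefore uniformly $\tilde O(1/n)$.

Let $g(w)$ be a smooth function with $|g|\le1$ and partial derivatives $\tilde O(1/n)$. Then $g\phi_i$ belongs to $\mathcal C$ as a function of $\varepsilon$, and

$$\partial_{i+j}(g\phi_i)=g\,\theta'\partial_{i+j}\Phi_i+\tilde O(1/n).$$

Apply (2.2) and average over $i$. Uniformly in $j\in B$,

$$E[g\,\theta'b_j]=E[g\operatorname{av}\phi_i\psi^*_{i+j}]+\tilde O(1/n). \tag{6.5}$$

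Take $g=1$ and $j=0$, and recall that $\operatorname{av}\phi_i^2\le\mathcal I_n$. This gives

$$E\operatorname{av}(\phi_i-\psi_i^*)^2\le E\mathcal I_n-2E\mathcal I_n+\kappa\mathcal I+o(1)=\kappa\mathcal I-E\mathcal I_n+o(1).$$

Since $\mathcal I_n\ge0$, Step 3 implies $\liminf E\mathcal I_n\ge\kappa\mathcal I$. Hence

$$E\operatorname{av}(\phi_i-\psi_i^*)^2\to0. \tag{6.6}$$

By (6.1) and (6.6), $\operatorname{av}\phi_i\psi^*_{i+j}\to\kappa E\psi_0\psi_j$ in $L^1$ for each fixed $j$. These averages are also bounded in $L^1$ uniformly in $j\in B$. Consequently

$$G_n^*=\sum_{j\in B}\tilde\Gamma(j)\operatorname{av}\phi_i\psi^*_{i+j}\to\mathcal J\quad\text{in }L^1.$$

Let $x$ and $x^*$ be corresponding entries of $G_n-\mathcal J$ and $G_n^*-\mathcal J$. The function $g=\tanh x$ is admissible in (6.5). Multiplying (6.5) by that entry of $\tilde\Gamma(j)$ and summing over $j$ gives

$$E[x\tanh x]=E[x^*\tanh x]+o(1)\le E|x^*|+o(1)\to0 .$$

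Thus $G_n\to\mathcal J$ in probability, and so does $\hat G$.

*Step 5: conclusion.* Let $\mathcal I<\infty$. By (6.2), (6.6) and $\Delta(X-\tilde X)\to0$, the right side of (6.4) equals $S_n+o_P(1)$. It remains to show that $S_n$ tends in law to $N(0,\mathcal J)$.

By (6.2), $\|S_n\|_{L^2}\le K\Delta(X)\|\psi\|_{L^2}$ and $|\mathcal J|\le K\Delta(X)^2\|\psi\|_{L^2}^2$. By approximation, it therefore suffices to treat a bounded function in place of $\psi$, and a bounded function of finitely many $\eta_l$ in place of $X_0$.

Given $\varepsilon$, the summands of $\sqrt nS_n$ are then centered and bounded, and their dependency graph has bounded degree. The conditional covariance of $S_n$ converges in probability to the corresponding $\mathcal J$ by (6.1). Normalized sums of this kind are asymptotically normal whenever their variance converges (Janson, 1988, Theorem 2). This proves part 1.

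For i.i.d. covariates, $G_n=\tilde\Gamma(0)\mathcal I_n$ and $\tilde\Gamma(0)\to\Sigma_X$. Given $W$, the leading term in (6.4) is centered and has variance at most $K\mathcal I_n$. If $\mathcal I=\infty$, then $\mathcal I_n\to\infty$ in probability by Step 3. Hence $\sqrt n(\hat\beta-\beta)=O_P(\mathcal I_n^{-1/2})=o_P(1)$, which proves part 2. ∎

### Proof of Theorem 2.2

Put $\xi_i=(X_i-\mu)'t/(s_i\sqrt n)$, and write $\varepsilon_N$ for the errors on $N$. Subtract the null regression function and divide by $s_i$. Under $P_{n,vt}$, for $0\le v\le1$, we then observe $X$ and $w=\varepsilon_N+v\xi$.

Let $\psi_i^N=E(\psi_i\mid\varepsilon_N)$. By (2.2), the $i$th distributional derivative of the law of $\varepsilon_N$ is $-\psi_i^N$ times that law. A finite measure whose partial derivatives are all finite measures is absolutely continuous, by mollification and the Sobolev inequality. So $\varepsilon_N$ has a density $\pi\in W^{1,1}$, with $\partial_i\pi=-\psi_i^N\pi$.

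The data have density $\pi_v=\pi(w-v\xi)$ with respect to the product of the law of $X$ and Lebesgue measure. The map $v\mapsto\pi_v$ is continuously differentiable in $L^1$, and

$$\dot\pi_v=\sum_i\xi_i\psi_i^N(w-v\xi)\,\pi_v. \tag{6.7}$$

Fix $0<\tau\le1$. Choose $\varphi\in\mathcal C$ with bounded second derivatives and $\|\varphi-\psi\|_{L^2}\le\tau$. Let $\varphi_i(w)=\varphi(w_{i+\cdot})$ when this involves only sites of $N$, and let $\varphi_i=0$ otherwise. Define the statistic $T=\sum_i\xi_i\varphi_i(w)$. Below, $K$ does not depend on $\tau$.

Conditional expectation is a contraction, so (6.2) gives

$$E\Big|\sum_i\xi_i\{\psi_i^N-\varphi_i(\varepsilon)\}\Big|+E\Big|\sum_i\xi_i\{\psi_i-\varphi_i(\varepsilon)\}\Big|\le K\tau+o(1). \tag{6.8}$$

Next, uniformly in $v$,

$$\sum_i\xi_i\{\varphi_i(\varepsilon+v\xi)-\varphi_i(\varepsilon)\}\to v\lambda\ \text{ in }L^1,\qquad \lambda=\kappa\sum_jt'\Gamma(j)t\ E\partial_j\varphi. \tag{6.9}$$

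Indeed, the linear Taylor term converges by (6.1). Let $\zeta$ be the sum of $|X_j-\mu|$ over the site $0$ and the sites on which $\varphi$ depends. The expected absolute remainder is at most a constant, depending on $\varphi$, times $E[\zeta^2\min(\zeta/\sqrt n,1)]$. This tends to zero.

By (2.2), $E\partial_j\varphi=E\varphi\psi_j$, so $|\lambda-t'\mathcal Jt|\le K\tau$. Combining (6.7)–(6.9), we obtain

$$\dot\pi_v=(T-v\lambda)\pi_v+r_v,\qquad \sup_v\|r_v\|_{L^1}\le K\tau+o(1).$$

On the set $\{|T|\le L\}$ we multiply by $e^{-vT+v^2\lambda/2}$ and integrate over $v$. This gives

$$\pi_1e^{-T+\lambda/2}-\pi_0=\int_0^1e^{-vT+v^2\lambda/2}\,r_v\,dv .$$

Hence

$$E_{n,0}\Big[\Big|\frac{\pi_1}{\pi_0}e^{-T+\lambda/2}-1\Big|\,1\{|T|\le L\}\Big]\le e^{L+K}\{K\tau+o(1)\}.$$

Under $P_{n,0}$ we have $ET^2\le K$, and $E|T-t'S_n|\le K\tau+o(1)$ by (6.8). Letting $n\to\infty$, then $\tau\to0$, and then $L\to\infty$ proves the expansion.

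By (6.8), replacing $\psi_i$ by $\psi_i^N$ turns $S_n$ into a statistic at a cost of $o_P(1)$. Step 5 above shows that it is asymptotically $N(0,\mathcal J)$. The experiments are thus locally asymptotically normal. The lower bound is the Hájek–Le Cam minimax theorem for such experiments (van der Vaart, 1998, Chapters 8 and 9). Attainment follows from Theorem 2.1, since the limit law of the estimation error is the same under every $P_{n,t}$. ∎

### Proof of Lemma 2.3

Let $\varphi\in\mathcal C$. Define $M_L(w)$ as the root $x$ of

$$\sum_{j\in\{1,\dots,L\}^q}\tanh(w_j-x)=0.$$

This is a smooth function whose partial derivatives are nonnegative and sum to one. It does not depend on $w_0$, and $M_L(w+c)=M_L(w)+c$ for constants $c$. By the ergodic theorem and strict monotonicity, $M_L(\varepsilon)$ tends in probability to the root $M_*$ of $E\tanh(\varepsilon_0-x)=0$.

Put $\varphi_L(w)=\varphi(w-M_L(w)+M_*)$. This function belongs to $\mathcal C$, is unchanged when a constant is added to $w$, and satisfies

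$$\partial_0\varphi_L(w)=(\partial_0\varphi)(w-M_L(w)+M_*).$$

By bounded convergence, the value of $\varphi_L$ in (2.1) tends to that of $\varphi$.

We may therefore assume that $\varphi$ is a bounded $C^1$ function, with bounded gradient, of finitely many differences $y_j=w_j-w_0$. Multiply it by $\chi(y/L)$, where $\chi$ is a smooth cutoff that equals one near the origin and is supported in $\{\max_j|y_j|<\pi\}$. Extend the product with period $2\pi L$, and take a Fejér mean within $1/L$ of it in $C^1$ norm.

The resulting functions have frequencies in $L^{-1}\mathbb Z$, so they lie in $\mathcal D$. They converge to $\varphi$ pointwise and boundedly, together with their gradients. Bounded convergence completes the proof. ∎

### Proof of Theorem 3.5

Let $\|\cdot\|$ be the Euclidean norm over $R$, and put $h^\perp=(I-\Pi)h$. Taylor's formula gives $\|h^\perp\|^2\le Knm^{-2\rho(1-\nu)}$, which tends to zero as a power of $n$. The rank of $\Pi$ is $O(nm^{-q\nu})$, so (6.2) gives $E\|\Pi X^\circ\|^2=O(nm^{-q\nu})$. Thus, for some $c>0$,

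$$\|h^\perp\|=O(n^{-c}),\qquad \operatorname{av}|Z_i-X_i^\circ|^2=O_P(n^{-2c}). \tag{6.10}$$

A difference of order $\gamma$ of $h$ is $O(m^{-\rho})=o(n^{-1/2})$. The corresponding difference of $X^\circ$ is centered with nonsingular covariance, and that of $W$ satisfies the analogue of (4.1). Step 1 therefore applies as before.

In Step 2, the bound $|Z_i|\le2k$ is replaced by the Cauchy–Schwarz inequality and the fourth moments. The Taylor remainder is still $\tilde O_P(1/n)$. Moreover, by (6.2) and (6.10),

$$\operatorname{av}Z_i\Phi_i'=\operatorname{av}X_i^\circ\{(I-\Pi)\Phi\}_i'+\operatorname{av}h_i^\perp\Phi_i'=\tilde O_P(n^{-1/2}),$$

and the last average is $\tilde O(n^{-1/2-c})$. Hence

$$\hat G\sqrt n(\hat\beta-\beta)=\sqrt n\operatorname{av}X_i^\circ\{(I-\Pi)\phi\}_i+o_P(1). \tag{6.11}$$

In $\hat G$ we may replace $(\hat w,\hat\theta,Z_i)$ by $(W,\theta,X_i^\circ)$, using (6.10). Because $\sum_j\partial_{i+j}\Phi_i=0$, we may also replace $X_{i+j}$ by

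$$X_{i+j}-h(U_i)=X^\circ_{i+j}+\tilde O(m^{-\min(\rho,1)}).$$

By Hölder's inequality, the fields $X_i^\circ X_{i+j}^{\circ\,\prime}$ have $\Delta\le K$. So (6.3) holds with $\Gamma$ in place of $\tilde\Gamma$. Steps 3 and 4 now give (6.6) and $\hat G\to\mathcal J$.

To identify the right side of (6.11) with $S_n+o_P(1)$, it suffices by (6.2) and (6.6) to show that $E\|\Pi\psi^*\|^2=o(n)$.

On each box, choose polynomials that are orthonormal for the average over the box. They can be taken uniformly bounded and uniformly Lipschitz in the coordinates that rescale the box to the unit cube. Each coefficient of $\Pi\psi^*$ is then a box average of $\psi_i$ with bounded, slowly varying weights.

Split the box into smaller boxes with sides between $L$ and $2L$. The $L^2$ norm of a coefficient is at most $o(1)$ plus $K$ times the largest $L^2$ norm of an average of $\psi_i$ over such a smaller box. Since $E\psi_0=0$, this norm tends to zero as $L\to\infty$ by the mean ergodic theorem. This proves the first assertion.

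In the stated submodel, the responses are shifted by $X_i^{\circ\,\prime}t/\sqrt n$, so the proof of Theorem 2.2 applies without change. The functions $f-h't/\sqrt n$ satisfy (A2), so the estimator attains the bound. ∎

### Proof of Theorem 4.7

Part 1 follows from Theorems 2.1 and 3.5, because $\hat\beta-\beta$ and $\hat G$ do not depend on $\beta$ outside an event of vanishing probability.

For part 2, Steps 1 and 2 of the proof of Theorem 2.1 remain valid. By (4.1), for a sufficiently small rational $d>0$ and all large $n$, we have $\operatorname{av}\cos(dz_i)\ge1/2$ with probability as close to one as desired. On that event, the function $\sin\{d(w_0-w_e)\}$ gives $\mathcal I_n\ge d^2/8$. Hence $1/\mathcal I_n=O_P(1)$.

By (6.3) and (6.4), $\hat G/\mathcal I_n\to\Sigma_X$ in probability, and

$$\sqrt{n\mathcal I_n}\ \Sigma_X(\hat\beta-\beta)=\sqrt{n/\mathcal I_n}\ \operatorname{av}(\tilde X_i-E\tilde X_0)\phi_i+o_P(1).$$

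Given $W$, the leading term is a sum of independent centered vectors, each of size $\tilde O(n^{-1/2})\mathcal I_n^{-1/2}$. Its covariance is $v_n\Sigma_X+o(1)$, where $v_n=\operatorname{av}\phi_i^2/\mathcal I_n\le1$.

By Lindeberg's theorem, the bounded Lipschitz distance between its conditional law and $N(0,v_n\Sigma_X)$ tends to zero in probability. Under $H_0$, every subsequential limit of $F$ therefore has the form $v\chi^2_r$, with $0\le v\le1$ independent of the $\chi^2_r$ variable. The bound on the level follows. ∎
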